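# Retraining Decomposed Policy Iteration on Its Own Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposed policy iteration (DecompPI; Baek et al. 2025) rations a scarce health intervention by predicting, from pilot data, its long-run effect on each patient. In a two-state patient model, its guarantee approaches half of the optimal improvement over doing nothing. We ask what happens when the predictions are refitted to data generated by the deployed policy. When the budget holds in expectation, we determine the worst case exactly in two regimes, and they point in opposite directions. Over a finite horizon, retraining raises the guarantee. If an intervention increases the recovery probability by at most $1/n$, every fixed point earns a fraction $1-(1-1/n)^{n-1}$ of the optimal improvement. This fraction is tight and tends to $1-1/e$, whereas one step can earn only $1/2$. In steady state, retraining lowers the guarantee. One step is optimal, but retraining with forgetting rate $\eta$ has worst-case ratio $(3-2\eta)/(4-2\eta)$. Retraining on all past data converges to a water-filling policy with worst-case ratio $3/4$. We also give guarantees under a hard budget.

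## 1. Introduction

Digital health programs often have many more patients who need support than staff who can provide it. Baek et al. (2025) study one such program, Keheala, whose staff call tuberculosis patients who have stopped verifying their medication. Their algorithm, DecompPI, uses pilot data to predict each patient's future adherence with and without a call today. It then calls the patients with the largest difference, which they name the *intervention value*.

Three features of this method matter once the pilot is over.

1. Deployment produces more data than the pilot did, in the same format.
2. Training is a single prediction task, so it is cheap to repeat.
3. The quantity being predicted depends on the policy. The value of a call today depends on whether the patient would be called tomorrow.

The first two features invite retraining, and the third means that retraining changes the policy even with unlimited data. This leads to our question: *how good is DecompPI when it learns from its own deployment?*

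### 1.1. What Does Policy Iteration Suggest?

Classical policy iteration improves at every step and stops at an optimum. The decomposed version need not.

Suppose a call is worth ten days of adherence in one group of patients and two days in a much larger group. Capacity just suffices to call every lapsed member of the first group, and DecompPI learns from a random pilot to do so. In the resulting data, a member of the first group who is missed today is called tomorrow. By equation (5) below, the measured value of a call falls to $10/11$ of a day. The retrained policy switches to the second group and loses 80% of the benefit.

The same effect can be useful. A patient who will be reached tomorrow should sometimes give way to one who will not, and a sparse pilot cannot reveal this. We quantify both the harm and the benefit.

### 1.2. This Paper

The table gives worst-case fractions of the optimal improvement when the budget holds in expectation.

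| | One step | Fixed point of retraining |
|---|---|---|
| Finite horizon, small treatment effects | at most $1/2$ | $1-1/e$ |
| Steady state | $1$ | $3/4$ |

Our first contribution is a tight guarantee for every finite-horizon fixed point (Section 4.1). It depends only on the largest one-day treatment effect. It holds for every horizon, initial state and degree of patient heterogeneity.

Our second contribution is a damped retraining procedure that attains this guarantee on average, whether or not it converges (Section 4.2). Enforcing a hard budget $B$ costs a factor $1-O(B^{-1/2})$ (Section 4.3).

Our third contribution is an exact analysis of retraining in steady state (Section 5). We find the worst-case ratio for every forgetting rate and identify the objective that retraining on all past data optimizes. Proofs are in the appendix.

## 2. Literature Review

The closest work is Baek et al. (2025). For a pilot that treats with probability $\gamma$, they prove a ratio of $1/(2(1+\gamma\bar M))$ under a hard budget, where $\bar M$ depends on the instance. They also show that one step from a general baseline can reduce reward. To our knowledge, no guarantee was known for repeated steps or their fixed points.

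### 2.1. Known Model

The model is a restless bandit (Whittle 1988). Guha et al. (2010) give constant-factor algorithms for related models, and Niño-Mora and Pellitero García (2026) derive indices for partially observed adherence. With known parameters and a budget in expectation, our problem is a linear program. Its steady-state solution is an analogue of the $c\mu/\theta$ rule of Atar et al. (2010). Our results concern the performance of repeated prediction and ranking, not the computational difficulty of planning.

### 2.2. Learning from Deployment

Russell and Zimdars (2003) show that decomposed on-policy learning reaches an optimum when each component can use the global state. Sprague and Ballard (2003) study the version with local states empirically. Brandfonbrener et al. (2021) find that one improvement step often outperforms several in offline reinforcement learning, and they attribute this to evaluation error. The losses we find occur with exact evaluation.

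Our fixed points resemble the performatively stable points of Perdomo et al. (2020). Kaur et al. (2026) study harmful retraining dynamics in health payments, driven by strategic selection. Our patients are not strategic, and their transition laws never change.

### 2.3. Efficiency of Equilibria

Our finite-horizon proof combines a performance-difference identity (Kakade and Langford 2002) with the smoothness method and its extension to no-regret learning (Roughgarden 2015, Syrgkanis and Tardos 2013). The constant $3/4$ comes from the same quadratic inequality as in Roughgarden and Tardos (2002) and Johari and Tsitsiklis (2004). In dynamic matching with abandonment, Arnosti et al. (2026) study $1/2$-competitive policies built from fixed points of individual values.

## 3. Model and Policy

### 3.1. Model

There are $N$ patients and $T$ periods. Patient $i$ is enrolled in periods $t_i,\dots,T_i$ and has a given initial state. The state $S_{it}$ is 1 (adherent) or 0. Patients transition independently given the actions:

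- from 0 to 1 with probability $p_i$, or $p_i+\tau_i$ if treated;
- from 1 to 0 with probability $g_i$.

The reward in each enrolled period is $S_{i,t+1}$. Write $b_i=1-p_i-g_i$. We assume throughout that
$$0\le\tau_i\le b_i .$$
This says that a treated lapsed patient is no more likely to adhere tomorrow than an adherent patient is. Baek et al. do not need this assumption. Their theory has a common enrollment window and a constant budget, while their case study has staggered enrollment.

A *hard budget* allows at most $B_t$ interventions in period $t$. A *soft budget* allows at most $B_t$ in expectation, as is natural for a randomized pilot or a large population.

Let $J(\pi)$ be the expected reward of policy $\pi$ minus that of the policy that never intervenes. Let $J^*$ be its maximum over all policies that meet the soft budget. This benchmark is at least the optimal improvement under a hard budget.

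For any policy, let $m_{it}=\Pr(S_{it}=0)$, and let $x_{it}$ be the probability that patient $i$ is in state 0 and treated. Then $0\le x_{it}\le m_{it}$ and
$$m_{i,t+1}=g_i+b_im_{it}-\tau_ix_{it}.\tag{1}$$
Patients contribute nothing in periods when they are not enrolled.

### 3.2. Intervention Values

For an array $\gamma=(\gamma_{it})$, the policy $\mathsf{RAND}(\gamma)$ independently treats each patient in state 0 with probability $\gamma_{it}$. We write $J(\gamma)$ for its improvement.

The intervention value $z_{it}(\gamma)$ is the increase in patient $i$'s expected remaining reward from treatment in state 0 at time $t$, when $\mathsf{RAND}(\gamma)$ is followed afterwards. This is the definition of Baek et al. when both actions occur with positive probability, and its continuous extension otherwise. Put $w_{it}=z_{it}(0)$ and $\bar w=\max_{i,t}w_{it}$.

**Lemma 1.** *The intervention values are*
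$$z_{it}(\gamma)=\tau_i\sum_{s=t}^{T_i}\ \prod_{j=t+1}^{s}(b_i-\tau_i\gamma_{ij}),\tag{2}$$
*so $0\le z_{it}(\gamma)\le w_{it}$. Under any policy, patient $i$ contributes $\sum_t w_{it}x_{it}$ to $J$.*

The second statement is due to Baek et al. For $\gamma>0$, formula (2) differs slightly from the expression in the appendix of their arXiv version, so we derive it in Appendix A1.

### 3.3. Self-Consistent Policies

Under a soft budget, DecompPI treats the patients whose values exceed a cutoff and randomizes at the cutoff. A fixed point of retraining is a policy that is a cutoff rule for its own values.

**Definition 1.** $\mathsf{RAND}(\gamma)$ is *self-consistent* if there are cutoffs $\lambda_t\ge0$ such that:

- $\gamma_{it}=1$ when $z_{it}(\gamma)>\lambda_t$, and $\gamma_{it}=0$ when $z_{it}(\gamma)<\lambda_t$;
- $\sum_ix_{it}\le B_t$, with equality when $\lambda_t>0$.

**Proposition 1.** *Every instance has a self-consistent policy.*

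Such policies also arise when the cutoffs are fixed in advance, for example at the cost of a call. The value $z_{it}$ depends only on later periods, so retraining with a fixed tie-breaking rule stops changing after $T$ rounds. The final policy is self-consistent for the budgets it uses.

## 4. Theoretical Guarantees for a Finite Horizon

### 4.1. Performance Guarantee

For an integer $n\ge2$, let
$$\rho_n=1-\left(1-\frac1n\right)^{n-1}.$$
Thus $\rho_2=1/2$, $\rho_3=5/9$, $\rho_{10}\approx0.613$, and $\rho_n$ increases to $1-1/e$.

**Theorem 1 (Main Result).** *Every self-consistent policy satisfies $J(\gamma)\ge J^*/2$. If $\tau_i\le1/n$ for all $i$, then every self-consistent policy satisfies*
$$J(\gamma)\ \ge\ \rho_n\,J^*.$$

The proof rests on identifying what the intervention value omits. A call today reduces the number of later calls, and $z_{it}$ gives no credit for the capacity this frees. At a fixed point, each later call uses capacity priced at no more than that call's own value. The omitted credit is therefore controlled by the probability that *exactly one* later call would succeed. That probability is at most $(1-1/n)^{n-1}$.

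The next result shows that the constant is exact and that one step does not attain it.

**Proposition 2.** *Fix $\varepsilon>0$ and use a soft budget.*

*(a) For every $n\ge2$, there is an instance with all $\tau_i=1/n$ and a self-consistent policy with $J(\gamma)\le(\rho_n+\varepsilon)J^*$.*

*(b) For all large $n$, there is an instance with all $\tau_i\le1/n$, a common window and a constant budget, on which ranking by $w_{it}$ earns at most $(1/2+\varepsilon)J^*$.*

Ranking by $w_{it}$ is DecompPI with a vanishingly sparse pilot, the case in which the guarantee of Baek et al. is strongest. On the instances in (b), every fixed point earns nearly $1-1/e$ or more.

### 4.2. Damped Retraining

The guarantee can be reached without computing a fixed point. Run $K$ rounds, each covering the whole horizon, starting from scores $G^1_{it}=0$. Round $k$ has three parts.

1. Divide the capacity into quotas
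$$c^k_{it}=B_t\,\frac{\exp(\epsilon G^k_{it})}{\sum_{i'}\exp(\epsilon G^k_{i't})}.$$
2. Moving forward in time, treat with probability $\gamma^k_{it}=\min\{1,c^k_{it}/m^k_{it}\}$, taken to be 1 if $m^k_{it}=0$.
3. Evaluate the deployed policy and set $G^{k+1}_{it}=G^k_{it}+z_{it}(\gamma^k)\,\mathbf 1\{\gamma^k_{it}<1\}$.

The procedure uses only the lapse probabilities and intervention values of the policy being run.

**Theorem 2.** *Suppose $\tau_i\le1/n$ for all $i$, and let $\epsilon=\bar w^{-1}\sqrt{8\ln N/K}$. Every round meets the soft budget, and*
$$\frac1K\sum_{k=1}^KJ(\gamma^k)\ \ge\ \rho_nJ^*-\bar w\sqrt{\frac{\ln N}{2K}}\ \sum_tB_t .$$

### 4.3. Implementation under a Hard Budget

Suppose $B_t=B$ is a positive integer, and let
$$\alpha_B=1-\frac{B^Be^{-B}}{B!}\ \ge\ 1-\frac1{\sqrt{2\pi B}}.$$
Given $\gamma$, let each patient in state 0 generate a request with probability $\gamma_{it}$. Serve up to $B$ requests in decreasing order of $w_{it}$.

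**Corollary 1.** *If $\mathsf{RAND}(\gamma)$ meets the soft budget, this policy has improvement at least $\alpha_BJ(\gamma)$. In particular, if $\gamma$ is self-consistent and all $\tau_i\le 1/n$, it earns at least $\alpha_B\rho_nJ^*$.*

For small effects this exceeds $1/2$ whenever $B\ge4$. With Keheala's budget of 26 and effects of at most $0.1$, it exceeds $0.56$.

## 5. Theoretical Guarantees in Steady State

### 5.1. Retraining on Pooled Data

Now let the horizon be infinite, the budget $B>0$ constant, and $g_i,\tau_i>0$. Put
$$u_i=\frac{g_i}{p_i+g_i},\qquad w_i=\frac{\tau_i}{p_i+g_i}.$$
By (1), long-run frequencies satisfy $m_i=u_i-w_ix_i$. The treatment frequencies that meet the soft budget therefore form the set
$$X=\Big\{x:\ 0\le x_i\le\frac{u_i}{1+w_i},\ \ \sum_ix_i\le B\Big\}.\tag{3}$$
Each $x\in X$ is attained by the stationary policy with $\gamma_i=x_i/m_i$. The improvement per period and its maximum are
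$$J(x)=\sum_iw_ix_i,\qquad J^*=\max_{x\in X}J(x).\tag{4}$$

To *train on a log* with frequencies $x$ means to solve each patient's average-reward Bellman equations at the logged treatment probability $\gamma_i=x_i/m_i$. This is the target of tabular temporal-difference learning. As in (2), it gives $z_i=\tau_i/(p_i+g_i+\tau_i\gamma_i)$. Equivalently,
$$\frac1{z_i(x)}=\frac1{w_i}+\gamma_i,\qquad z_i(x)=w_i\Big(1-\frac{w_ix_i}{u_i}\Big).\tag{5}$$

Start with a pilot log $x^0\in X$. In round $k\ge0$, deploy DecompPI with indices $z(x^k)$, record its long-run frequencies $y^k$, and pool the data:
$$x^{k+1}=(1-\eta_k)x^k+\eta_ky^k .$$
Under a soft budget, the deployed policy is a stationary cutoff rule, so $y^k$ maximizes $\langle z(x^k),y\rangle$ over $X$. Under a hard budget, it serves up to $B$ patients in state 0 in a fixed order of decreasing index.

If the pilot uses a common probability $\gamma$, then (5) ranks patients in the same order as $w_i$. Under a soft budget, the first deployment is then optimal.

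### 5.2. Performance Guarantee

**Theorem 3.** *Let $\eta_k=\eta\in(0,1]$. Put $\alpha=1$ for a soft budget and $\alpha=\alpha_B$ for a hard budget. For every pilot and every $K$,*
$$\frac1K\sum_{k=0}^{K-1}J(y^k)\ \ge\ \alpha\left(\frac{3-2\eta}{4-2\eta}-\frac1{2\eta K}\right)J^*.$$
*Under a soft budget, the long-run constant $(3-2\eta)/(4-2\eta)$ is best possible for every $\eta$, even when the first deployment is optimal.*

Keeping only the latest data gives $1/2$, and longer memory raises the ratio toward $3/4$. With unlimited memory, the pooled log converges.

**Theorem 4.** *Use a soft budget and weight all logs equally, so that $\eta_k=1/(k+2)$. Then $x^k$ converges to the unique minimizer $x^\circ$ of $\sum_i m_i^2/u_i$ over $X$. This is the only stationary self-consistent policy. For some $\lambda\ge0$, reading $1/0$ as $\infty$, its treatment probabilities are*
$$\gamma_i=\min\Big\{1,\Big(\frac1\lambda-\frac1{w_i}\Big)^+\Big\}.$$
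*Moreover, $J(x^\circ)\ge\frac34J^*$, and the constant is best possible.*

The optimal policy minimizes total non-adherence $\sum_im_i$. Retraining minimizes a weighted sum of squares instead, and so spreads the calls more evenly.

## 6. Conclusions, Implications, and Future Directions

Retraining discounts patients whom the program would reach later anyway. This raises the worst-case guarantee when timing matters and lowers it in a stationary population.

### 6.1. Managerial Implications

Refitting on deployment data changes the policy even when the estimates are already accurate. A program that retrains in steady state is better protected if it keeps its old data. Within this model it can also remove the distortion entirely. By (5), subtracting the logged call probability from the reciprocal of the index recovers $1/w_i$ from any log.

### 6.2. Limitations and Future Directions

We assume exact evaluation and two states. On pooled or hard-budget logs, regression on realized returns can differ from the Bellman evaluation of Section 5, and we do not analyze it.

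Three finite-horizon questions remain open. We do not prove that undamped retraining converges when the cutoffs adjust to a budget. We do not analyze fixed points trained directly under a hard budget. Finally, Proposition 2(a) uses staggered windows and a follow-up phase with no calls, so a common window and a constant budget may allow a larger constant.

---

# Appendix

## A1. Proofs for Section 3

**Proof of Lemma 1.** Fix a patient and drop the subscript $i$. Let $h_t$ be the expected remaining reward from state 1 minus that from state 0, with $h_{T_i+1}=0$. The Bellman equations give
$$z_t=\tau(1+h_{t+1}),\qquad h_t=(1-g-p-\tau\gamma_t)(1+h_{t+1}).$$
Unrolling these proves (2).

By (1), any policy lowers $m_{s+1}$ by $\tau\sum_{t\le s}b^{s-t}x_t$ relative to never intervening. Summing over $s$ gives $\sum_tw_tx_t$. ∎

**Proof of Proposition 1.** Let $\gamma_{it}\in[0,1]$ and $\lambda_t\in[0,\bar w+1]$. Map $(\gamma,\lambda)$ to the set of $(\gamma',\lambda')$ in the same box for which

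- each $\gamma'_{it}$ maximizes $\gamma'_{it}\,(z_{it}(\gamma)-\lambda_t)$;
- each $\lambda'_t$ maximizes $\lambda'_t\,(\sum_ix_{it}(\gamma)-B_t)$.

Both $z$ and $x$ are polynomials in $\gamma$, so Kakutani's theorem gives a fixed point. If the budget were exceeded there in period $t$, then $\lambda_t=\bar w+1$ and nobody would be treated, a contradiction. If the budget is slack, then $\lambda_t=0$. ∎

## A2. Proofs of Theorems 1 and 2

The proof has four steps. The first three concern a single patient, whose subscript we drop, and all sums run over that patient's window. Let $(m,x)$ come from $\mathsf{RAND}(\gamma)$ and let $(m',x')$ come from an arbitrary policy. Given prices $\ell_t\ge0$, define
$$\Pi(t,s)=\prod_{j=t+1}^s(b-\tau\gamma_j),\qquad P_t=\tau\sum_{j>t}\Pi(t,j-1)\,\gamma_j\ell_j\ \ge 0 .$$
The quantity $P_t$ is the expected future payment saved by treating at time $t$.

### Step 1: A difference identity

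We claim that
$$\sum_t(x'_t-x_t)(w_t-\ell_t)=\sum_t(x'_t-\gamma_tm'_t)(z_t-\ell_t+P_t).\tag{A1}$$

Put $d_t=m'_t-m_t$ and $v_t=x'_t-\gamma_tm'_t$, so that $x'_t-x_t=v_t+\gamma_td_t$. By (1), $d_{t+1}=(b-\tau\gamma_t)d_t-\tau v_t$. Since $d$ vanishes at enrollment,
$$d_{s+1}=-\tau\sum_{t\le s}\Pi(t,s)v_t .$$
Lemma 1 now gives
$$\sum_t(x'_t-x_t)w_t=-\sum_sd_{s+1}=\sum_tv_tz_t .$$
Similarly,
$$\sum_t(x'_t-x_t)\ell_t=\sum_tv_t\ell_t+\sum_j\gamma_j\ell_jd_j=\sum_tv_t(\ell_t-P_t).$$
Subtracting proves (A1).

### Step 2: Bounding the saved payments

Call the prices *admissible* if $\ell_t\le z_t$ whenever $\gamma_t>0$, and $\ell_t\ge z_t$ whenever $\gamma_t<1$. Let $\kappa_n=1-\rho_n$.

**Lemma A1.** *If the prices are admissible and $\tau\le1/n$, then $P_t\le\kappa_nw_t$.*

*Proof.* Admissibility gives $\gamma_j\ell_j\le\gamma_jz_j$. Substituting (2) and exchanging the sums,
$$P_t\le\tau\sum_{s>t}\Psi_{t,s},\qquad \Psi_{t,s}=\sum_{j=t+1}^s\tau\gamma_j\prod_{\substack{t<l\le s\\ l\ne j}}(b-\tau\gamma_l).$$
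The polynomial $\Psi_{t,s}$ is affine in each $\gamma_l$, so it is maximized at a vertex of the unit cube. It vanishes at the origin. At a vertex with $h\ge1$ ones, it equals
$$h\tau(b-\tau)^{h-1}b^{s-t-h}\ \le\ b^{s-t-1}\,h\tau(1-\tau)^{h-1},$$
where we used $0\le b-\tau\le b(1-\tau)$.

We check that $h\tau(1-\tau)^{h-1}\le\kappa_n$. As a function of $\tau$, this expression increases up to its maximum at $\tau=1/h$.

- If $h\le n$, it is at most $(h/n)(1-1/n)^{h-1}$. This is nondecreasing in $h\le n$ and equals $\kappa_n$ at $h=n$.
- If $h>n$, it is at most $(1-1/h)^{h-1}=\kappa_h\le\kappa_n$.

Hence $P_t\le\kappa_n\tau\sum_{s>t}b^{s-t-1}\le\kappa_nw_t$. ∎

### Step 3: An inequality for one patient

**Lemma A2.** *If the prices are admissible and $\tau\le1/n$, then*
$$\rho_n\sum_tw_tx'_t-\sum_tw_tx_t\ \le\ \sum_t\ell_t(x'_t-x_t).\tag{A2}$$

*Proof.* Let $D_t=z_t-\ell_t+P_t$. If $\gamma_t>0$, then $D_t\ge0$. If $\gamma_t<1$, then $D_t\le P_t\le\kappa_nw_t$. Since $0\le x'_t\le m'_t$,
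$$(x'_t-\gamma_tm'_t)D_t=(1-\gamma_t)x'_tD_t-\gamma_t(m'_t-x'_t)D_t\ \le\ \kappa_nw_tx'_t .$$
Insert this in (A1) and rearrange. ∎

### Step 4: Summing over patients

Let $x^*$ be the treatment probabilities of a policy attaining $J^*$.

**Proof of Theorem 1.** The prices $\ell_{it}=\lambda_t$ are admissible by Definition 1. Summing (A2) over patients gives
$$\rho_nJ^*-J(\gamma)\le\sum_t\lambda_t\Big(\sum_ix^*_{it}-\sum_ix_{it}\Big)\le0 .$$

For the bound of $1/2$, apply (A1) with zero prices and use $x^*\le m^*$:
$$J^*-J(\gamma)\le\sum_{i,t}(1-\gamma_{it})x^*_{it}z_{it}\le\sum_t\lambda_tB_t=\sum_{i,t}\lambda_tx_{it}\le\sum_{i,t}z_{it}x_{it}\le J(\gamma).\qquad∎$$

**Proof of Theorem 2.** We have $x^k_{it}=\min\{m^k_{it},c^k_{it}\}$, so each round meets the budget. The prices $\ell^k_{it}=z_{it}(\gamma^k)\mathbf 1\{\gamma^k_{it}<1\}$ are admissible and lie in $[0,\bar w]$. They also satisfy $\ell^k_{it}x^k_{it}=\ell^k_{it}c^k_{it}$. By (A2),
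$$K\rho_nJ^*-\sum_kJ(\gamma^k)\le\sum_t\Big(B_t\max_i\sum_k\ell^k_{it}-\sum_k\sum_i\ell^k_{it}c^k_{it}\Big).$$

Exponential weights with $N$ experts and the stated $\epsilon$ has regret at most $\bar w\sqrt{K\ln N/2}$ on every sequence of $K$ gain vectors in $[0,\bar w]^N$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). The term for period $t$ is $B_t$ times such a regret. Dividing by $K$ completes the proof. ∎

## A3. Proof of Proposition 2

### Part (a)

**The instance.** Let $k=n-1$ and $\theta=k/n$. Every patient has $p=g=0$ and $\tau=1/n$, and enrolls in state 0. There are $M\ge n$ classes, and class $j$ has $N_j=R\theta^j$ patients. Take $B=k^k$ and let $R$ be a multiple of $Bn^{M+k}$, so that all counts below are integers.

The budget is $B$ during a campaign of $C$ periods and zero afterwards. The campaign consists of blocks $(j,s)$, for $1\le j\le M$ and $1\le s\le k$, arranged in lexicographic order of $(j+s,s)$. Block $(j,s)$ lasts $N_j\theta^{s-1}/B$ periods. *Level $l$* consists of the blocks with $j+s=l$.

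Class 1 enrolls at time 1, and class $j\ge2$ enrolls at the start of level $j$. Class $j$ leaves at time $T_j=\lceil H\beta^j\rceil$. Here $H$ is large, and $\beta\in(1,1/\theta)$ is close enough to $1/\theta$ that $(\beta\theta)^{-k}<\beta$.

**The policy.** Each patient of class $j$ has one appointment in each block $(j,s)$. There are $B\theta^{1-s}$ appointments per period, and every block takes the class in the same order. Set $\gamma=1$ at appointments and $\gamma=0$ elsewhere. A patient is in state 0 at the $s$-th appointment with probability $\theta^{s-1}$, so the budget is met with equality.

**Self-consistency.** At time $t\le C$, give an enrolled patient of class $j$ the label $(j,a)$ if exactly $a$ of their appointments fall at or before $t$. By (2), as $H\to\infty$,
$$\frac{n z_{it}}{H}\to\beta^j\theta^{k-a}=\theta^k\beta^{j+a}(\beta\theta)^{-a}.$$
By the choice of $\beta$, this limit is strictly increasing in the lexicographic order of $(j+a,a)$.

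During block $(j,s)$, the patients with an appointment have label $(j,s)$. Every other enrolled patient has that label or an earlier one. Indeed, a label $(j',a)$ with $a\ge1$ means that block $(j',a)$ has begun, and a label $(j',0)$ implies $j'\le j+s$.

For large $H$, an earlier label has a smaller value. A patient with the same label but no current appointment comes earlier in the calling order. Each of their remaining appointments is therefore no later, so by (2) their value is no larger.

The smallest value among the current appointments is thus a valid cutoff. After the campaign, any cutoff above $\bar w$ is valid.

**The comparison.** Each patient recovers with probability $1-\theta^k=\rho_n$. Hence
$$J(\gamma)\le\rho_n\sum_{j=1}^MN_jT_j .$$
For $n\le l\le M$, the total capacity of level $l$ is
$$\sum_{s=1}^kN_{l-s}\theta^{s-1}=\frac{kN_l}{\theta}=nN_l .$$
Consider the policy that devotes level $l$ to class $l$. The expected number of that class in state 0 falls by $B/n$ per period as long as it is at least $B$, so it ends below $B$. Therefore
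$$J^*\ge\sum_{l=n}^M(N_l-B)(T_l-C).$$
Let $H\to\infty$, then $R\to\infty$, then $\beta\uparrow1/\theta$. The ratio of the two bounds tends to $\rho_nM/(M-k)$. Taking $M$ large completes the proof. ∎

### Part (b)

Let $B=1$, $L=(n-1)n^3$ and $T=n^5+2L$. All patients start in state 0 and have $g=0$.

- Class A has $n$ patients, with $p=0$ and $\tau=n^{-3}$.
- Class C has $\lceil2n^2(1-n^{-3})^{-L}\rceil$ patients, with $p=n^{-3}$ and $\tau=1/n$.

Uniformly for $t\le2L$, we have $w_{A,t}>n^2>w_{C,t}=(1-o(1))n^2$.

Ranking by $w$ spends the first $L$ periods entirely on class A, whose expected number in state 0 stays at least 1. The total gain from class A is at most $nT$. After period $L$, at most $2n^2+1$ patients of class C remain in state 0 in expectation. Each would recover unaided after $n^3$ periods on average. The total gain is therefore at most
$$nT+(2n^2+1)n^3=(1+o(1))n^6 .$$

Now serve class C for $L$ periods and then class A for $L$ periods. By (1), during the first phase the expected number of class C in state 0 is at least $2n^2-\tau/p=n^2$. The budget is thus fully used in both phases, and
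$$J^*\ge(1-o(1))\,2Ln^2=(2-o(1))n^6 .\qquad∎$$

## A4. Hard Budgets

We use the correlation-gap bound for uniform matroids (Yan 2011). Suppose a random set contains each $i$ independently with probability $x_i$, where $\sum_ix_i\le B$. Then for any weights $v_i\ge0$, the expected total weight of its heaviest subset of size at most $B$ is at least $\alpha_B\sum_iv_ix_i$.

We also use a coupling. For each patient and period, independently draw one of four instructions:

- move to state 1, with probability $p_i$;
- move to state 0, with probability $g_i$;
- move to state 1 if treated and otherwise stay, with probability $\tau_i$;
- stay, with probability $b_i-\tau_i$.

This reproduces the transition law. Run a virtual copy of each patient with the same initial state and instructions. Suppose the copy is treated whenever both are in state 0 and the real patient is treated. By induction, the real patient is then in state 0 whenever the copy is.

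**Proof of Corollary 1.** Let the copies follow $\mathsf{RAND}(\gamma)$, using the same request coins as the real patients. Every virtual request is then a real request. In period $t$, the virtual requests are independent with probabilities $x_{it}$. The expected weight served is therefore at least $\alpha_B\sum_iw_{it}x_{it}$. Summing over $t$ and applying Lemma 1 proves the first claim, and Theorem 1 gives the second. ∎

**Lemma A3.** *In steady state, let $y$ be the frequencies of the hard-budget priority rule with indices $z\ge0$. Then $\langle z,y\rangle\ge\alpha_B\langle z,x\rangle$ for every $x\in X$.*

*Proof.* Let the copies be treated in every period. They are independent, and the probability that copy $i$ is in state 0 tends to $\bar x_i=u_i/(1+w_i)$. Retain each copy in state 0 independently with probability $x_i/\bar x_i$.

The retained patients are in state 0 in the real system, and their inclusion probabilities tend to $x_i$. The priority rule collects at least the weight of the best $B$ of them. The correlation-gap bound and continuity give the claim. ∎

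## A5. Proofs for Section 5

### Step 1: One round

Let $x^*$ attain $J^*$. For a log $x$ and the resulting deployment $y$, define
$$f_i=\frac{w_ix_i}{u_i},\qquad s_i=\frac{w_iy_i}{u_i},\qquad a_i=\frac{\alpha w_ix^*_i}{u_i}.$$
All three lie in $[0,1]$, and $\sum_iu_ia_i=\alpha J^*$.

We have $\langle z(x),y\rangle\ge\alpha\langle z(x),x^*\rangle$, by definition for a soft budget and by Lemma A3 for a hard one. By (5), this reads $\sum_iu_i(1-f_i)s_i\ge\sum_iu_i(1-f_i)a_i$. Hence
$$J(y)\ \ge\ \sum_iu_i\big[a_i+f_i(s_i-a_i)\big]\ \ge\ \sum_iu_ia_i\big[1-f_i(1-s_i)\big].\tag{A3}$$
The last step drops the nonnegative terms $u_i(1-a_i)f_is_i$.

### Step 2: The guarantee in Theorem 3

Fix a patient and let $f'=(1-\eta)f+\eta s$ be the next value of $f$. Then
$$\frac1{4-2\eta}+\frac{f^2-f'^2}{2\eta}-f(1-s)=\frac{(f+f'-1)^2+2\eta s(1-s)}{4-2\eta}\ \ge\ 0.\tag{A4}$$
To verify this, put $\sigma=f+f'=(2-\eta)f+\eta s$. The left side multiplied by $4-2\eta$ equals
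$$1+(\sigma-2s)\sigma-2(\sigma-\eta s)(1-s)=(\sigma-1)^2+2\eta s(1-s).$$

Summing (A4) over rounds telescopes, and gives
$$\frac1K\sum_{k<K}f^k_i(1-s^k_i)\le\frac1{4-2\eta}+\frac1{2\eta K}.$$
Averaging (A3) over rounds now proves the guarantee.

### Step 3: Convergence and the guarantee in Theorem 4

Define
$$\Phi(x)=\sum_iu_i\Big(f_i-\frac{f_i^2}2\Big)=\frac12\sum_i\Big(u_i-\frac{m_i^2}{u_i}\Big).$$
This function is strictly concave, and $\nabla\Phi=z$ by (5). A stationary policy $x$ is self-consistent exactly when it maximizes $\langle z(x),\cdot\rangle$ over $X$. This holds exactly when $x$ is the unique maximizer $x^\circ$ of $\Phi$.

The formula for $\gamma_i$ follows from the cutoff conditions and $1/z_i=1/w_i+\gamma_i$. Taking $x=y=x^\circ$ in (A3) and using $f(1-f)\le1/4$ gives $J(x^\circ)\ge\frac34J^*$.

Retraining is the method of Frank and Wolfe (1956) applied to $\Phi$. Explicitly,
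$$\Phi(x^{k+1})=\Phi(x^k)+\eta_k\langle z(x^k),y^k-x^k\rangle-\frac{\eta_k^2}2\sum_iu_i(s^k_i-f^k_i)^2 .$$
Let $\Delta_k=\Phi(x^\circ)-\Phi(x^k)$. By concavity and the choice of $y^k$, the inner product is at least $\Delta_k$. The last sum is at most $J(y^k)+J(x^k)\le2J^*$. Therefore
$$(k+2)\Delta_{k+1}\le(k+1)\Delta_k+\frac{J^*}{k+2}.$$
It follows that $\Delta_k\to0$, and hence $x^k\to x^\circ$.

### Step 4: Tightness

Fix $\xi\in(0,1)$ and a large integer $W$. Let $B=1$. Give every patient $p_i=0$, $\tau_i=1/2$ and $g_i=1/(2w_i)$, so that $u_i=1$.

- Class H has $W+1$ patients with $w_i=W$. Always treating them uses exactly the budget.
- Class L has $N_L\ge W+1$ patients with $w_i=(1-\xi)W\ge1$. They can absorb the whole budget.

Thus $J^*=W$. Put $\phi=W/(W+1)$ and $\delta=W/N_L$. When identical patients are treated alike, the index of class L lies in $[(1-\xi-\delta)W,\,(1-\xi)W]$. The index of class H is $(1-f)W$, where $f$ is its common value of $f_i$.

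**Theorem 3.** Start from a pilot with a common treatment probability. Treat identical patients alike and break ties in favor of H. Every round is then of one of two types:

- an H-round, with improvement $W$ and $s=\phi$;
- an L-round, with improvement $(1-\xi)W$ and $s=0$.

The first round is an H-round. An L-round requires $f>\xi$, and $f>\xi+\delta$ forces one.

Take any $\xi<1/(2-\eta)$. Choose $W$ so that $\xi<\phi/(2-\eta)$, and then $N_L$ so large that
$$\xi+\delta<(1-\eta)^2\xi+\eta\phi\le\phi .$$
An L-round must occur, since otherwise $f\to\phi$. After an L-round followed by an H-round, we have $f\ge(1-\eta)^2\xi+\eta\phi$, which forces another L-round.

In the long run, at most half of the rounds are therefore H-rounds, and the average improvement is at most $(1-\xi/2)J^*$. Letting $\xi\uparrow1/(2-\eta)$ gives $(3-2\eta)/(4-2\eta)$. ∎

**Theorem 4.** Take $\xi=1/2$. By uniqueness, $x^\circ$ treats identical patients alike. If $f>1/2+\delta$, class L would have strict priority and take the whole budget, which would force $f=0$. Hence $f\le1/2+\delta$.

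Class H uses a share $f/\phi$ of the budget, so
$$\frac{J(x^\circ)}{J^*}\le\frac12+\frac{f}{2\phi}\le\frac12+\frac{1/2+\delta}{2\phi}.$$
The right side tends to $3/4$ as $W\to\infty$ and $\delta\to0$. ∎
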